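\documentclass[12pt, a4paper]{article}

\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{myclaim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\MAX}{\mathrm{MAX}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\up}[1]{\lceil #1\rceil_P}
\newcommand{\dn}[1]{\lfloor #1\rfloor_P}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cut}{cut}
\allowdisplaybreaks

\title{Inequity Aversion Pricing over Networks of Maximum Degree $\Delta$:
Approximation within $(\frac12+o(1))\ln\Delta$ and Matching Unique Games Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

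\begin{document}
\maketitle

\begin{abstract}
We consider the problem of selling a good over a social network when neighbors must receive similar offers and the seller may leave some nodes without an offer. For single-value revenue functions, the known approximation ratios are $1/(\Delta+1)$ on networks of maximum degree $\Delta$, and $1/(H_k-0.5)$ for the price set $\{1,\dots,k\}$. We give a deterministic polynomial time algorithm with ratio $1/(\frac12\ln\Delta+O(\ln\ln\Delta))$ for every price set and all edge constraints. Thus the number of prices disappears from the guarantee, and the dependence on the degree improves exponentially. The degree can be replaced by a parameter that only counts neighbors of much lower value, and that is at most $\min\{k,\Delta\}$ for the prices $\{1,\dots,k\}$. Assuming the Unique Games Conjecture, we prove a matching hardness result: for these prices, the best achievable factor is $\frac12\ln r\pm O(\ln\ln r)$, where $r=\min\{k,\Delta\}$. Under the same assumption, when the price set $p_1<\dots<p_k$ is part of the input and the degree is unrestricted, the factor $\sum_i (p_i-p_{i-1})/p_i$ of the best single price cannot be multiplied by any constant smaller than one.
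\end{abstract}

%==================================================
\section{Introduction}
%==================================================

A seller who knows her customers would like to charge each of them exactly what he is willing to pay. Customers talk to each other, however, and they resent paying much more than their friends for the same good. This attitude is known as \emph{inequity aversion} \cite{FS99}, and it limits how far prices can vary across a social network.

Alon, Mansour, and Tennenholtz \cite{AMT13} turned this limitation into an optimization problem. Every edge of the network bounds the difference between the prices offered to its endpoints. The seller may also withhold an offer from a node. She then earns nothing from it, but the constraints on its edges are lifted. In the basic case of \emph{single-value} revenue functions, a node pays the offered price if this does not exceed its value, and pays nothing otherwise.

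Two kinds of guarantees are known for general networks. The first depends on the network: \cite{AMT13} gives a $1/(\Delta+1)$-approximation, where $\Delta$ is the maximum degree. The second depends on the prices. Amanatidis, Fulla, Markakis, and Sornat \cite{AFMS21} obtain a ratio of $1/(H_k-0.5)$ for the price set $\{1,\dots,k\}$, where $H_k$ is the $k$-th harmonic number. For arbitrary prices $p_1<\dots<p_k$ they obtain $1/(P_k+p_1/p_2-1)$, where
\[P_k=\sum_{i=1}^k\frac{p_i-p_{i-1}}{p_i},\qquad p_0=0 .\]
Both denominators are within $1$ of the corresponding bound for a single price, and the main question left in \cite{AFMS21} is whether a logarithmic loss in $k$ can be avoided. We show that the loss is governed by a local property of the instance, and we determine its leading constant under the Unique Games Conjecture (UGC).
\medskip

\noindent{\bf Contribution:}
All our results concern single-value revenue functions. The \emph{disparity} of an instance is the least positive integer $r$ such that no node has more than $r$ neighbors whose value is below $1/r$ times its own. It is at most $\Delta$, it is at most $k$ for the prices $\{1,\dots,k\}$, and it can be much smaller than both. Our main result (Theorem~\ref{thm:main}) is a deterministic polynomial time algorithm with ratio
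\[\frac{1}{\frac12\ln r+\frac32\ln\ln r+O(1)}\]
on instances of disparity at most $r$, where $r\geqslant3$, for every price set and all edge constraints. In particular, on networks with $\Delta=k^{o(1)}$ the factor $H_k-0.5$ drops to $o(\log k)$. The improvement is asymptotic; for small $k$ one should also run the algorithm of \cite{AFMS21} and keep the better solution.

We then show that, under the UGC, it is NP-hard to approximate the problem within a factor $\frac12\ln r-O(\ln\ln r)$ on networks of maximum degree $r$, even when the prices are $\{1,\dots,r\}$ and neighbors must receive equal offers (Theorem~\ref{thm:hard}). This locates the threshold for all large $k$ and $\Delta$ up to an additive $O(\ln\ln\min\{k,\Delta\})$. One may wonder whether the factor $P_k$ can be halved as well. We prove that it cannot, again under the UGC: when the price set is part of the input and the degree is unrestricted, the leading constant of a single price is optimal (Theorem~\ref{thm:Pk}). Finally, our algorithm extends to multi-demand users, with a disparity that accounts for the demands (Section~\ref{sec:multi}).
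\medskip

\noindent{\bf Related Work:}
The closest works are \cite{AMT13} and \cite{AFMS21}. Besides the ratios above, the latter gives an exact algorithm for two prices, NP-hardness for three, and APX-hardness. Flammini, Mauro, Tonelli, and Vinci \cite{FMTV20} study inequity aversion in multi-unit markets. In that setting they rule out constant factor approximations of the revenue under the UGC, and they obtain good approximations, with high probability, on power-law graphs. We are not aware of an earlier worst-case guarantee that is logarithmic in the degree.

Several of our tools come from elsewhere. Rounding to a randomly shifted geometric sequence and then proceeding greedily is a standard device; see, e.g., \cite{ELMS11} for weighted matchings. Gaining a factor of two in a packing problem through vertex covers goes back to Hochbaum \cite{Hoc83}. Our reductions start from theorems of Austrin, Khot, and Safra \cite{AKS11} and of Svensson \cite{Sve13}. The first reduction uses equal-revenue populations, the usual bad examples for a single price \cite{GHKSW06,AFMS21}. The UGC is due to Khot \cite{Kho02}. A proof of it was recently announced in \cite{OAI26}; we keep it as an explicit hypothesis.

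%==================================================
\section{Definitions and Preliminaries}\label{sec:def}
%==================================================

An instance consists of a graph $G=(V,E)$ of maximum degree $\Delta\geqslant1$, a set $P=\{p_1<\dots<p_k\}$ of positive integers listed in the input, a value $\val(v)\in P$ for each node, and integers $\alpha(u,v),\alpha(v,u)\geqslant0$ for each edge. A price vector assigns to each node $v$ either an offer $p_v\in P$ or a \emph{discontinuity} $\bot$. It is feasible if $p_u-p_v\leqslant\alpha(u,v)$ for every ordered pair of adjacent nodes that both receive offers. Node $v$ pays $p_v$ if it receives an offer $p_v\leqslant\val(v)$, and pays $0$ otherwise.
\smallskip

\noindent\textbf{Inequity Aversion Pricing:} Find a feasible price vector whose revenue, i.e., the sum of all payments, is as large as possible.
\smallskip

We write $\OPT$ for the optimal revenue and $\MAX=\sum_v\val(v)$. A $1/\rho$-approximation, or an approximation \emph{within a factor} $\rho$, has revenue at least $\OPT/\rho$. A problem is \emph{UG-hard} if the UGC implies that it is NP-hard. All constants hidden in $O(\cdot)$ are absolute.

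\begin{definition}\label{def:disp}
The \emph{disparity} of an instance is the least positive integer $r$ such that every node $u$ has at most $r$ neighbors $v$ with $\val(v)<\val(u)/r$.
\end{definition}

The condition stays true when $r$ increases, and it holds for $r=\Delta$ and for $r=\lceil p_k/p_1\rceil$. So the disparity is at most the smaller of these numbers, and it is easy to compute. Note that a node may have any number of neighbors of comparable or higher value.

For a real number $t\in(0,p_k]$, let $\up{t}$ be the smallest element of $P$ that is at least $t$, and let $\dn{t}$ be the largest element of $P\cup\{0\}$ that is at most $t$.

Given an integer $B\geqslant2$ and a number $\beta\in[1,B)$, the \emph{ladder} with base $B$ and offset $\beta$ consists of the \emph{rungs} $\beta B^j$, $j\in\mathbb Z$. The rung of a node $v$, denoted $\tau(v)$, is the largest rung not exceeding $\val(v)$. For an integer $m$ with $2\leqslant m\leqslant B$, we call $v$ \emph{$m$-close} if $\val(v)<m\,\tau(v)$. Every node is $B$-close.

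By a \emph{random offset} we mean that $\ln\beta$ is uniform in $[0,\ln B)$. Then $\ln(\val(v)/\tau(v))$ is also uniform in $[0,\ln B)$, so for every bounded measurable function $f$,
\begin{equation}\label{eq:density}
\Ex\big[f(\tau(v))\big]=\frac1{\ln B}\int_{\val(v)/B}^{\val(v)}f(t)\,\frac{dt}{t}\,.
\end{equation}

%==================================================
\section{Warmup: Greedy Pricing on a Ladder}\label{sec:warm}
%==================================================

A single price earns little from nodes whose values are far above it, and nothing from nodes below it. We use one price for each rung instead, and we settle every conflict in favor of the higher rung. If the base is well above the degree, then the nodes that we give up are worth little compared to those that displace them.

\begin{algorithm}[h]
\DontPrintSemicolon
Compute the rungs of the nodes in the ladder with base $B$ and offset $\beta$\;
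Scan the $m$-close nodes by decreasing rung, and offer $\up{\tau(v)}$ to $v$ unless a neighbor of $v$ on a higher rung has received an offer\;
Assign $\bot$ to all other nodes\;
\caption{$\textsc{Greedy}(B,m,\beta)$}\label{alg:greedy}
\end{algorithm}

Adjacent nodes with offers have the same rung, and hence the same price, so the output is feasible. Every offer is accepted, since $\tau(v)\leqslant\val(v)$ and $\val(v)\in P$. If an $m$-close node receives no offer, we fix a neighbor on a higher rung that received one, and we say that this neighbor \emph{blocks} it.

Random offsets are needed only in the analysis.

\begin{lemma}\label{lem:offsets}
Fix $B$ and $m$. Consider a deterministic procedure that depends on $\beta$ only through the following data for each node $v$: the exponent $j$ with $\tau(v)=\beta B^j$, the numbers $\up{\tau(v)}$ and $\dn{\tau(v)}$, and whether $v$ is $m$-close. In time polynomial in the input size and $\log B$, we can list $O(k)$ rational offsets, the best of which yields at least the expected revenue of a random offset.
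\end{lemma}
\begin{proof}
Each of the numbers $p$ and $p/m$, for $p\in P$, is a rung for exactly one offset, which we get by scaling it by a power of $B$. These at most $2k$ offsets divide $(1,B)$ into at most $2k+1$ open intervals. Within an interval no rung crosses any of these numbers, so the data are constant. It suffices to list the midpoints of the intervals.
\end{proof}

\begin{theorem}\label{thm:warm}
For every integer $B\geqslant2$, the best output of $\textsc{Greedy}(B,B,\beta)$ over the offsets of Lemma~\ref{lem:offsets} has revenue at least
\[\frac{B-1}{(B+\Delta)\ln B}\cdot\MAX\,.\]
For $\Delta\geqslant3$ and $B=\lceil\Delta\ln\Delta\rceil$, this is $\MAX/(\ln\Delta+\ln\ln\Delta+O(1))$.
\end{theorem}
\begin{proof}
Let $R$ be the revenue for a given offset. A node $u$ with an offer pays at least $\tau(u)$. It blocks at most $\Delta$ nodes, and each of them has rung at most $\tau(u)/B$. Every node either has an offer or is blocked, so $\sum_v\tau(v)\leqslant(1+\Delta/B)R$. For a random offset, \eqref{eq:density} gives $\Ex[\tau(v)]=(1-1/B)\val(v)/\ln B$. Taking expectations proves the bound.
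\end{proof}

Table~\ref{tab:ratios} shows that this is useful at moderate degrees. For comparison, the ratio $1/(H_k-0.5)$ is about $0.213$ for $k=100$, $0.108$ for $k=10^4$, and $0.072$ for $k=10^6$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\Delta$ & 10 & 100 & 1000\\ \hline
$1/(\Delta+1)$ & 0.091 & 0.010 & 0.001\\ \hline
Theorem~\ref{thm:warm} & 0.213 & 0.134 & 0.099\\ \hline
base $B$ used & 28 & 500 & 8000\\ \hline
\end{tabular}
\caption{Ratios that hold for every price set, rounded to three decimals.}\label{tab:ratios}
\end{table}

\begin{remark}\label{rem:clique}
No comparison with $\MAX$ can give a better leading constant. Take a clique on $\Delta+1$ nodes with values $(\Delta+1)!/i$, $1\leqslant i\leqslant\Delta+1$, and $\alpha\equiv0$. All offers must be equal, so $\OPT=(\Delta+1)!=\MAX/H_{\Delta+1}$.
\end{remark}

%==================================================
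\section{An Approximation Algorithm for General Price Sets}\label{sec:main}
%==================================================

In this section we gain another factor of two and replace the degree by the disparity. If $\OPT$ is at most about $\MAX/2$, the greedy solution is already twice as good as Theorem~\ref{thm:warm} suggests. If $\OPT$ is noticeably larger, we expect a vertex cover computation to find a good set of discontinuities.

There is one obstacle. To respect arbitrary edge constraints, the vertex cover step rounds rungs \emph{down} to $P$, and this can be very costly when $P$ has large gaps. However, \textsc{Greedy} rounds rungs \emph{up}, and we show that its gain pays for this loss.

\subsection{Rounding Up versus Rounding Down}

For $0\leqslant x\leqslant p_k$, define
\[U(x)=\int_0^x\min\{\up{t},3t\}\,\frac{dt}{t}
\qquad\text{and}\qquad
D(x)=\int_0^x\dn{t}\,\frac{dt}{t}\,.\]
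The integrand of $U$ lies in $[1,3]$ and that of $D$ lies in $[0,1]$. Hence $x\leqslant U(x)\leqslant3x$, the function $D$ is nondecreasing and $1$-Lipschitz, and $U-D$ is nondecreasing.

\begin{lemma}\label{lem:updown}
If $x,z\in P\cup\{0\}$ and $x\leqslant z$, then $2x\leqslant U(z)+2D(x)-D(z)$.
\end{lemma}
\begin{proof}
Let $a<b$ be consecutive elements of $P\cup\{0\}$. On $(a,b)$ we have $\up{t}=b$ and $\dn{t}=a$. We first show that $U+D$ grows by at least $2(b-a)$ on this interval.

\noindent\emph{Case (i):} $b\leqslant3a$. The growth is $(a+b)\int_a^b dt/t$. By convexity of $1/t$, the integral is at least $(b-a)\cdot\frac{2}{a+b}$.

\noindent\emph{Case (ii):} $b>3a$. On $(a,b/3)$ the function $U$ alone grows by $b-3a$. On $(b/3,b)$ the sum grows by $(a+b)\ln3\geqslant a+b$. The total is at least $2(b-a)$.

Summing over the intervals below $x$ gives $U(x)+D(x)\geqslant2x$. Since $U-D$ is nondecreasing,
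\[2x\leqslant\big(U(x)-D(x)\big)+2D(x)\leqslant U(z)-D(z)+2D(x)\,.\qedhere\]
\end{proof}

Fix an optimal price vector, and let $x_v$ be the payment of $v$ under it. Thus $x_v\leqslant\val(v)$, and if $x_v>0$ then $x_v$ is the offer made to $v$. Put
\[\Phi=\sum_{v\in V}U(\val(v))
\qquad\text{and}\qquad
\Psi=\sum_{v\in V}\big(2D(x_v)-D(\val(v))\big)\,.\]
By Lemma~\ref{lem:updown} and the inequality $U(x)\geqslant x$,
\begin{equation}\label{eq:split}
2\,\OPT\leqslant\Phi+\Psi\qquad\text{and}\qquad\MAX\leqslant\Phi\,.
\end{equation}
The greedy procedure takes care of $\Phi$.

\begin{lemma}\label{lem:greedy}
Let $r$ and $m\geqslant4$ be integers, and suppose that the disparity is at most $r$. If $R_1$ is the revenue of $\textsc{Greedy}(3mr,m,\beta)$ for a random offset, then
\[\Phi\leqslant\frac{m+1}{m-3}\,\ln(3mr)\cdot\Ex[R_1]\,.\]
\end{lemma}
\begin{proof}
Let $B=3mr$. Set $c_v=\min\{\up{\tau(v)},3\tau(v)\}$ if $v$ is $m$-close, and $c_v=0$ otherwise. A node $u$ with an offer pays at least $c_u$, and $c_u\geqslant\tau(u)$. If $u$ blocks $v$, then $\tau(v)\leqslant\tau(u)/B$, and so
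\[\val(v)<m\,\tau(v)\leqslant\frac{\val(u)}{3r}
\qquad\text{and}\qquad
c_v\leqslant3\tau(v)\leqslant\frac{c_u}{mr}\,.\]
By the first inequality, $u$ blocks at most $r$ nodes. By the second, it follows that $\sum_vc_v\leqslant(1+1/m)R_1$. On the other hand, \eqref{eq:density} gives
\[\ln B\cdot\Ex[c_v]=U(\val(v))-U\Big(\frac{\val(v)}m\Big)\geqslant\Big(1-\frac3m\Big)U(\val(v))\,,\]
because $U(x/m)\leqslant3x/m\leqslant3U(x)/m$. Summing over $v$ completes the proof.
\end{proof}

\subsection{Pricing via Vertex Cover}

To handle $\Psi$ we use a ladder whose base $m^2$ will be only polylogarithmic in $r$. We rely on the deterministic polynomial time algorithm of \cite{BE81}, which finds a vertex cover of at most twice the minimum weight in any vertex-weighted graph.

\begin{algorithm}[h]
\DontPrintSemicolon
In the ladder with base $m^2$ and offset $\beta$, let $y_v=\dn{\tau(v)}$, and let $A$ be the set of $m$-close nodes with $y_v>0$\;
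Let $F$ be the graph on $A$ formed by the edges $uv\in E$ on which the offers $y_u,y_v$ violate a constraint\;
Find a vertex cover $C$ of $F$ of at most twice the minimum weight, where $v$ has weight $y_v$\;
Offer $y_v$ to each $v\in A\setminus C$, and assign $\bot$ to all other nodes\;
\caption{$\textsc{Cover}(m,\beta)$}\label{alg:cover}
\end{algorithm}

The output is feasible because $C$ meets every violated edge. All offers are accepted because $y_v\leqslant\tau(v)\leqslant\val(v)$.

\begin{lemma}\label{lem:cover}
Let $m\geqslant2$. If $R_2$ is the revenue of $\textsc{Cover}(m,\beta)$ for a random offset, then
\[\Psi\leqslant2\ln m\cdot\Ex[R_2]+\frac3m\,\MAX\,.\]
\end{lemma}
\begin{proof}
Let $J=\{v\in A: x_v\geqslant(1+1/m)\,\tau(v)\}$.

\begin{myclaim}\label{claim:indep}
For every offset, $J$ is an independent set of $F$.
\end{myclaim}
\begin{proof}[Proof of Claim~\ref{claim:indep}]
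Let $u,v\in J$ be adjacent in $G$. If their rungs are equal, then $y_u=y_v$ and no constraint is violated. Otherwise we may assume that $\tau(u)\geqslant m^2\tau(v)$. Since $v$ is $m$-close, $x_v\leqslant\val(v)<m\,\tau(v)\leqslant\tau(u)/m$. Both $x_u$ and $x_v$ are positive, so they are offers of a feasible price vector. Therefore
\[\alpha(u,v)\geqslant x_u-x_v\geqslant\tau(u)\geqslant y_u-y_v\,.\]
The opposite constraint holds because $y_v-y_u\leqslant0$.
\end{proof}

Write $y(S)=\sum_{v\in S}y_v$. By the claim, $A\setminus J$ is a vertex cover of $F$, so
\[R_2=y(A)-y(C)\geqslant y(A)-2\,y(A\setminus J)=2\,y(J)-y(A)\,.\]
Node $v$ contributes $\dn{\tau(v)}$ to $y(A)$ when $\tau(v)>\val(v)/m$. It contributes the same amount to $y(J)$ if, in addition, $\tau(v)\leqslant\frac m{m+1}x_v$. Hence \eqref{eq:density}, with $B=m^2$, gives
\begin{align*}
2\ln m\cdot\Ex[y(A)]&=\sum_v\Big(D(\val(v))-D\big(\tfrac1m\val(v)\big)\Big)\,,\\
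2\ln m\cdot\Ex[y(J)]&\geqslant\sum_v\Big(D\big(\tfrac m{m+1}x_v\big)-D\big(\tfrac1m\val(v)\big)\Big)\,.
\end{align*}
In the second line, if the range for $\tau(v)$ is empty, then the term of $v$ is nonpositive and the bound still holds. Combining the three displays,
\[2\ln m\cdot\Ex[R_2]\geqslant\sum_v\Big(2D\big(\tfrac m{m+1}x_v\big)-D(\val(v))-D\big(\tfrac1m\val(v)\big)\Big)\,.\]
Since $D$ is $1$-Lipschitz and $D(0)=0$, we have $D(\frac m{m+1}x_v)\geqslant D(x_v)-\val(v)/m$ and $D(\val(v)/m)\leqslant\val(v)/m$. So the right-hand side is at least $\Psi-\frac3m\MAX$.
\end{proof}

\subsection{Combining the Two Procedures}

\begin{algorithm}[h]
\DontPrintSemicolon
Let $r$ be the larger of $3$ and the disparity, and let $m=\lceil\ln r\rceil+3$\;
Run $\textsc{Greedy}(3mr,m,\beta)$ for the offsets of Lemma~\ref{lem:offsets} with $B=3mr$\;
Run $\textsc{Cover}(m,\beta)$ for the offsets of Lemma~\ref{lem:offsets} with $B=m^2$\;
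Return the best price vector found\;
\caption{The main algorithm}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every price set and all edge constraints, Algorithm~\ref{alg:main} runs in deterministic polynomial time and achieves a $1/\rho$-approximation for Inequity Aversion Pricing, where
\[\rho=\tfrac12\ln r+\tfrac32\ln\ln r+O(1)\]
and $r$ is the larger of $3$ and the disparity. In particular, the guarantee holds with $r=\max\{3,\min\{\Delta,\lceil p_k/p_1\rceil\}\}$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:offsets} applies to both procedures. So the running time is polynomial, and the revenue $\ALG$ of the output is at least both $\Ex[R_1]$ and $\Ex[R_2]$. By \eqref{eq:split} and Lemmas~\ref{lem:cover} and~\ref{lem:greedy},
\begin{align*}
2\,\OPT&\leqslant\Big(1+\frac3m\Big)\Phi+2\ln m\cdot\ALG\\
&\leqslant\bigg(\frac{(m+3)(m+1)}{m(m-3)}\,\ln(3mr)+2\ln m\bigg)\ALG\,.
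\end{align*}
The fraction equals $1+\frac{7m+3}{m(m-3)}\leqslant1+\frac8{m-3}\leqslant1+\frac8{\ln r}$. Therefore
\[\frac{\OPT}{\ALG}\leqslant\frac12\ln(3r)+\frac32\ln m+\frac{4\ln(3mr)}{\ln r}
=\frac12\ln r+\frac32\ln\ln r+O(1)\,.\qedhere\]
\end{proof}

%==================================================
\section{Hardness Results}\label{sec:hard}
%==================================================

\subsection{Hardness for Bounded Degree}

We now show that the constant $\frac12$ is optimal under the UGC.

\begin{theorem}\label{thm:hard}
There is a constant $c$ such that the following holds for every sufficiently large integer $r$ and every fixed $k\geqslant r$. It is UG-hard to approximate Inequity Aversion Pricing within a factor $\frac12\ln r-c\ln\ln r$, even when $P=\{1,\dots,k\}$, $\alpha\equiv0$, and the maximum degree is at most $r$.
\end{theorem}

We need two known results. For $\delta\in(0,1)$, let $\Gamma_\theta(\delta)=\Pr[X\geqslant z,\,Y\geqslant z]$, where $X,Y$ are jointly Gaussian with mean $0$, variance $1$, and correlation $\theta$, and $z$ is defined by $\Pr[X\geqslant z]=\delta$.

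\begin{theorem}[Austrin, Khot, and Safra \cite{AKS11}]\label{thm:aks}
Fix a rational $q\in(0,\frac12)$ and $\delta,\xi\in(0,1)$, and let $\theta=-q/(1-q)$. Given a graph, possibly with loops, whose nonnegative vertex weights and edge weights each sum to $1$, it is UG-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some independent set has weight at least $q-\xi$.
\item No: every vertex set of weight at least $\delta$ spans edges of total weight at least $\Gamma_\theta(\delta)-\xi$.
\end{itemize}
\end{theorem}

\begin{theorem}[Batson, Spielman, and Srivastava \cite{BSS12}]\label{thm:bss}
Fix $\eta\in(0,1)$. Given an edge-weighted graph with at most $N$ vertices, one can compute in deterministic polynomial time a reweighted subgraph with $O(N/\eta^2)$ edges, in which the weight of every cut is between $1$ and $1+\eta$ times its original weight.
\end{theorem}

The next lemma is a version of the degree reduction in \cite{AKS11}, with the parameters that we need.

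\begin{lemma}\label{lem:sparse}
Let $r$ be a sufficiently large integer and $g=\lceil\ln r\rceil$. Given an integer $N$ and an unweighted simple graph $G_0$ with at most $N$ vertices and maximum degree at most $\sqrt r$, it is UG-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some independent set has size at least $\big(\frac12-O(\frac{\ln g}{g})\big)N$.
\item No: every independent set has size less than $2N/g^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:aks} with
\[\varepsilon=\frac{\lceil100\ln g\rceil}{g},\qquad q=\frac12-\varepsilon,\qquad\delta=\frac1{g^2},\qquad\xi=\frac12\,r^{-1/10}.\]
We first bound $\Gamma_\theta(\delta)$. Write $X=aZ_1+bZ_2$ and $Y=aZ_1-bZ_2$, where $Z_1,Z_2$ are independent standard Gaussians, $a=\sqrt{(1+\theta)/2}$, and $b=\sqrt{(1-\theta)/2}\leqslant1$. Since $1+\theta=2\varepsilon/(1-q)$, we have $a\geqslant\sqrt\varepsilon$. The tail bound $\delta\leqslant e^{-z^2/2}$ gives $z\leqslant2\sqrt{\ln g}$. For large $r$ we get $(z+1)^2\leqslant5\ln g$, and so $(z+1)/a\leqslant\sqrt{g/20}$. Thus $X,Y\geqslant z$ whenever $|Z_2|\leqslant1$ and $Z_1\geqslant\sqrt{g/20}$. As $\Pr[Z_1\geqslant t]\geqslant e^{-t^2}$ for large $t$,
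\[\Gamma_\theta(\delta)\geqslant\tfrac12e^{-g/20}\geqslant r^{-1/10}=2\xi\,.\]

Next we remove the vertex weights. Let the given graph have $N_0$ vertices with weights $\mu(x)$, and let $N=N_0/\delta$. Discard the vertices with loops, which belong to no independent set. Replace every other vertex $x$ by $n_x=\lfloor\mu(x)N\rfloor$ copies. For each edge $xy$ with $n_xn_y>0$, join all copies of $x$ to all copies of $y$, and divide the weight of $xy$ equally among these edges. The new graph has at most $N$ vertices and total edge weight at most $1$.

In the Yes case it has an independent set of size at least $(q-\xi)N-N_0\geqslant(q-2\delta)N$. In the No case, let $S$ be a set of at least $2\delta N$ copies. Let $S_0$ consist of the vertices $x$ with $n_x\geqslant1$ that have at least $\delta n_x$ copies in $S$. Then $|S|\leqslant\delta N+\mu(S_0)N$, so $\mu(S_0)\geqslant\delta$. Hence $S_0$ spans weight at least $\xi$, and $S$ spans weight at least $\delta^2\xi$. For large $r$ this is at least $\eta:=r^{-1/5}$.

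Now apply Theorem~\ref{thm:bss} with this $\eta$. In a loopless graph, twice the weight spanned by $S$ equals $\sum_{v\in S}\cut(\{v\})-\cut(S)$. Passing to the subgraph does not decrease the sum, and it increases $\cut(S)$ by at most $\eta$. So in the No case the expression remains at least $2\eta-\eta>0$, and $S$ still spans an edge.

The subgraph has $O(Nr^{2/5})$ edges. Hence the number of vertices of degree above $\sqrt r$ is $O(Nr^{-1/10})$, which is at most $\delta N$ for large $r$. We delete these vertices and forget the edge weights to obtain $G_0$. In the Yes case an independent set of size at least $(q-3\delta)N$ survives. In the No case all independent sets have size less than $2\delta N$.
\end{proof}

A natural reduction would replace each vertex of $G_0$ by an equal-revenue population, and join adjacent populations completely. This multiplies the degree of $G_0$ by the size of a population, which we cannot afford. We therefore join whole populations only along a matching, and use much sparser connections on the other edges.

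\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $G_0$, $N$, and $g$ from Lemma~\ref{lem:sparse}, and set
\[h=\Big\lfloor\sqrt{r/(4g)}\Big\rfloor,\qquad W=gh^2\leqslant\frac r4,\qquad T=\frac1h\sum_{i=1}^h\Big\lfloor\frac hi\Big\rfloor\,.\]
Since $H_h-1\leqslant T\leqslant H_h$, we have $T=\frac12\ln r-O(\ln\ln r)$ and $T\leqslant g$.

A \emph{block of scale $a$} consists of $h$ nodes with values $a\lfloor h/i\rfloor$, $1\leqslant i\leqslant h$. A \emph{gadget} consists of one block of scale $gh$, numbered $0$, and $gh$ blocks of scale $1$, numbered $1,\dots,gh$. It has no internal edges. It has $W+h\leqslant r/2$ nodes, its values lie in $\{1,\dots,W\}\subseteq P$, and they add up to $2WT$.

We create one gadget for each vertex of $G_0$, and we fix a maximal matching of $G_0$. For each edge $xy$ of $G_0$ and each $j$, we join all nodes in block $j$ of $x$ to all nodes in block $j$ of $y$. If $xy$ is in the matching, we also join all nodes in the gadget of $x$ to all nodes in the gadget of $y$. All edges have $\alpha=0$. The maximum degree is at most $h\sqrt r+r/2\leqslant r$.

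In the Yes case, take a largest independent set of $G_0$. Offer every node in its gadgets its own value, and assign $\bot$ elsewhere. No two nodes with offers are adjacent, so
\begin{equation}\label{eq:yes}
\OPT\geqslant\Big(1-O\Big(\frac{\ln g}g\Big)\Big)NWT\,.
\end{equation}

For the No case, fix a feasible price vector. Call a block \emph{mixed} if two of its nodes receive different offers. Here $\bot$ does not count as an offer.

\begin{myclaim}\label{claim:gadget}
The unmixed blocks of a gadget pay at most $2W$ in total. If all offers in a gadget are equal, then it pays at most $(1+1/g)W$.
\end{myclaim}
\begin{proof}[Proof of Claim~\ref{claim:gadget}]
In a block of scale $a$, at most $ah/p$ nodes accept the price $p$. So an unmixed block pays at most $ah$. This gives at most $W$ for block $0$, and at most $W$ for the other blocks together. Now suppose that all offers equal $p$. If $p>h$, only block $0$ can pay. If $p\leqslant h$, then block $0$ pays at most $h^2=W/g$.
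\end{proof}

We split the revenue into three parts.

\noindent\emph{Mixed blocks.} Suppose that block $j$ of $x$ is mixed and $xy$ is an edge of $G_0$. Every node in block $j$ of $y$ is adjacent to two nodes with different offers, so it gets $\bot$. Hence, for each $j$, the vertices whose block $j$ is mixed form an independent set. All mixed blocks together pay at most $(2N/g^2)\cdot2WT\leqslant4NW/g$.

\noindent\emph{Unmixed blocks of unmatched vertices.} The matching is maximal, so the unmatched vertices form an independent set. By the claim, these blocks pay at most $(2N/g^2)\cdot2W\leqslant4NW/g$.

\noindent\emph{Unmixed blocks of matched vertices.} Let $xy$ be a matching edge. If one of its two gadgets receives no offers, then the unmixed blocks of the pair pay at most $2W$. Otherwise the nodes with offers in the two gadgets induce a connected graph, so all these offers are equal, and the pair pays at most $2(1+1/g)W$. There are at most $N/2$ matching edges.

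Altogether, $\OPT\leqslant(1+9/g)NW$ in the No case. The ratio between \eqref{eq:yes} and this bound is $(1-O(\ln g/g))\,T=\frac12\ln r-O(\ln\ln r)$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:hard} together give the following.

\begin{corollary}\label{cor:threshold}
Assume the UGC and $\mathrm P\neq\mathrm{NP}$. Fix $k$ and $\Delta$ such that $r=\min\{k,\Delta\}$ is sufficiently large. For the price set $\{1,\dots,k\}$ and networks of maximum degree at most $\Delta$, the infimum of the factors achievable in polynomial time is $\frac12\ln r\pm O(\ln\ln r)$.
\end{corollary}

\subsection{Hardness for General Price Sets}

When the prices form a few clusters that are far apart, $P_k$ can be much smaller than the logarithm of the disparity. The best single price is within a factor $P_k$ of the optimum \cite{AFMS21}, and Theorem~\ref{thm:main} might suggest that about $P_k/2$ is achievable. The next theorem excludes, under the UGC, any guarantee of the form $\gamma P_k+O(1)$ with a constant $\gamma<1$. In its instances, the number of prices and the degree grow with the input, and the edge constraints are not symmetric.

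\begin{theorem}\label{thm:Pk}
For every integer $K\geqslant2$ and every $\varepsilon\in(0,1)$, it is UG-hard to approximate Inequity Aversion Pricing within a factor $K-\varepsilon$ on instances whose price set, given as part of the input, satisfies $P_k\leqslant K+\varepsilon$.
\end{theorem}

The reduction is from DAG Vertex Deletion. The following statement is obtained from Theorem~1.1 of \cite{Sve13} by setting its two parameters to $M$ and $1/M$.

\begin{theorem}[Svensson \cite{Sve13}]\label{thm:sve}
Fix an integer $M\geqslant4$. Given a directed acyclic graph on $N$ vertices, it is UG-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some set of at least $(1-2/M)N$ vertices contains no directed path on $M$ vertices.
\item No: every set of at least $N/M$ vertices contains a directed path on $M$ vertices.
\end{itemize}
\end{theorem}

We build $K$ tiers of nearly equal total value. Any one tier can be served by a single price. Once it is served, however, serving a lower tier requires finding a large set without long paths. The use of a topological order is in the spirit of Svensson's reduction to project scheduling.

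\begin{proof}[Proof of Theorem~\ref{thm:Pk}]
Let $M$ be large in terms of $K$ and $\varepsilon$. Number the vertices of the given graph $1,\dots,N$ so that $x>y$ for every arc $(x,y)$. Let $Q=N+M$, and for $j=1,\dots,K$ define
\[b_j=Q^KM^j,\qquad\sigma_j=Q^{K-j},\qquad C_j=\{b_j+\sigma_jt: t=0,1,\dots,Q-1\}\,.\]
The price set is $P=\bigcup_jC_j$. Note that $\max C_j-b_j<\sigma_jQ$, and so
\begin{equation}\label{eq:width}
\max C_j-b_j<b_j/M\qquad\text{and}\qquad\max C_j-b_j<\sigma_i\ \text{ for all }i<j\,.
\end{equation}
In particular, the sets $C_1,\dots,C_K$ occupy disjoint intervals, in this order. The smallest price of $C_j$ contributes at most $1$ to $P_k$, and its other prices contribute at most $1/M$ together. Hence $P_k\leqslant K+K/M$.

Tier $j$ contains $M^{K-j}$ copies of each vertex $x$, and each copy has value $b_j+\sigma_j(x+M-2)\in C_j$. Put $W=Q^KM^K$, so that $M^{K-j}b_j=W$ for all $j$. There are two kinds of edges.
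\begin{enumerate}
\item For each arc $(x,y)$ and each $j$, join every copy $u$ of $x$ in tier $j$ to every copy $v$ of $y$ in tier $j$, with $\alpha(u,v)=\sigma_j(x-y-1)$.
\item For all $i<j$ and each vertex $y$, join every node $u$ of tier $j$ to every copy $v$ of $y$ in tier $i$, with $\alpha(u,v)=\max C_j-(b_i+\sigma_iy)$.
\end{enumerate}
In both cases $\alpha(u,v)\geqslant0$, and we set $\alpha(v,u)=\max P$, which imposes no restriction. The instance has polynomial size.

In the Yes case, let $S$ be the promised set. For $x\in S$, let $\lambda(x)\in\{0,\dots,M-2\}$ be the number of arcs of a longest path within $S$ that ends at $x$. Offer $b_j+\sigma_j(x+\lambda(x))$ to the copies of $x\in S$ in tier $j$, and assign $\bot$ elsewhere. An arc $(x,y)$ within $S$ has $\lambda(y)\geqslant\lambda(x)+1$, so the constraints of the first kind hold. Those of the second kind hold because $\lambda\geqslant0$. All offers are accepted, and so $\OPT\geqslant K(1-2/M)NW$.

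In the No case, fix a feasible price vector. Call a node of tier $j$ \emph{regular} if its payment belongs to $C_j$. Any other node of tier $j$ pays either nothing or a price from a lower cluster, and so it pays at most $2b_j/M$. Thus the nodes that are not regular pay at most $2KNW/M$ in total. If there are regular nodes, let $j$ be the highest tier that contains one. The regular nodes of this tier pay at most $(1+1/M)NW$.

\begin{myclaim}\label{claim:tiers}
For each $i<j$, fewer than $N/M$ vertices have a regular copy in tier $i$.
\end{myclaim}
\begin{proof}[Proof of Claim~\ref{claim:tiers}]
Let $u$ be a regular node of tier $j$. For every vertex $y$ with a regular copy in tier $i$, choose one such copy $v$. The edge $uv$ and \eqref{eq:width} give
\[p_v\geqslant p_u-\alpha(u,v)\geqslant b_i+\sigma_iy-(\max C_j-b_j)>b_i+\sigma_i(y-1)\,.\]
Since $p_v\in C_i$ and $p_v\leqslant\val(v)$, we get $p_v=b_i+\sigma_i(y+\ell(y))$ for some $\ell(y)\in\{0,\dots,M-2\}$. If $(x,y)$ is an arc between two such vertices, then the constraint between their chosen copies reads $\ell(y)\geqslant\ell(x)+1$. As $\ell$ takes at most $M-1$ values, these vertices contain no path on $M$ vertices. So there are fewer than $N/M$ of them.
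\end{proof}

By the claim, the regular nodes of each tier below $j$ pay at most $2NW/M$. Adding up, $\OPT\leqslant(1+4K/M)NW$ in the No case. The gap between the two cases is $K(1-2/M)/(1+4K/M)$. For large $M$ this exceeds $K-\varepsilon$, and also $P_k\leqslant K+\varepsilon$.
\end{proof}

%==================================================
\section{An Extension to Multi-Demand Users}\label{sec:multi}
%==================================================

In the multi-demand model of \cite{AFMS21}, node $v$ has a positive integer demand $s_v$, and it pays $s_vp_v$ when it receives an offer $p_v\leqslant\val(v)$. That paper reduces this model to the unit-demand one when the demands are polynomially bounded. Our algorithm needs no such bound.

Define the \emph{weighted disparity} as the least positive integer $r$ such that, for every node $u$, the neighbors $v$ with $\val(v)<\val(u)/r$ have total demand at most $r\,s_u$. It is at most $\lceil p_k/p_1\rceil$ and at most $\lceil\Delta\cdot\max_vs_v/\min_vs_v\rceil$, and it can be found by binary search.

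\begin{theorem}\label{thm:multi}
For multi-demand users with demands given in binary, there is a deterministic polynomial time approximation within a factor $\frac12\ln r+\frac32\ln\ln r+O(1)$, where $r$ is the larger of $3$ and the weighted disparity.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:main} with this $r$, giving node $v$ the weight $s_vy_v$ in \textsc{Cover}. In the analysis, let $x_v$ be the payment per unit, and multiply the term of $v$ in every sum by $s_v$. Then \eqref{eq:split} and Lemma~\ref{lem:cover} hold with the same proofs. In Lemma~\ref{lem:greedy}, the nodes blocked by $u$ have total demand at most $r\,s_u$, and each has $c_v\leqslant c_u/(mr)$. Their terms $s_vc_v$ therefore add up to at most $s_uc_u/m$, which is the bound that proof needs. The proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section*{Concluding remarks}
For single-value revenue functions, the approximation factor of Inequity Aversion Pricing is at most logarithmic in the maximum degree, however many prices are available. Under the UGC, its leading constant is $\frac12$. Our upper and lower bounds differ by $O(\ln\ln\Delta)$, and we do not know the sign of the second-order term. They also leave open the exact thresholds for small degrees. Finally, Theorems~\ref{thm:main} and~\ref{thm:Pk} indicate that the spacing of the prices matters, and it would be interesting to determine the threshold of each individual price set.

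\end{document}
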